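# Small-Step Training of Multi-Output Tanh Networks: The Worst-Case Width Scales as 1/σ

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for overparameterized networks require a width that grows as the data become ill-conditioned. For a two-layer network trained in both layers from standard initialization, existing bounds are cubic in $1/\sigma$, where $\sigma$ is the smallest singular value of a Khatri–Rao power of the data. We show that for tanh and small learning rates the optimal worst-case exponent is one. For the upper bound, width $\tilde O(1/\sigma)$ times a polynomial in the sample size and the dimensions suffices for linear convergence of SGD with any batch size. This holds for analytic activations with bounded first and second derivatives and a nonzero Taylor coefficient of the relevant order. For the lower bound, for every large $n$ we give a data set with $\sigma\ge1/n$ on which gradient descent with a small learning rate drives a tanh network of width $n$ to a spurious local minimum, with probability tending to one. The example has polylogarithmically many samples, input coordinates and outputs, and its inputs have unequal norms. Minibatch SGD stalls on it over any fixed time horizon as the learning rate tends to zero.

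## 1 Introduction

Overparameterization is usually measured against the number $m$ of training examples, and much work has gone into lowering the exponent of $m$. These guarantees also contain a second quantity, which records how close the data are to being degenerate. Anonymous, in *Linear convergence of SGD on overparametrized shallow neural networks*, gives the sufficient width

$$d_1=\tilde\Omega\Big(\xi\,\frac{m\,\sigma_{\max}^2(X)}{\sqrt b\;\sigma^{3}}\Big),\qquad \sigma:=\sigma_{\min}(X^{*t}),\tag{1}$$

for SGD with batch size $b$. Here $X^{*t}$ is the $t$-th Khatri–Rao power of the data matrix, and $\xi$ collects constants that depend on the activation and the confidence level. Two inputs at distance $\delta$ already force $\sigma=O(\delta)$.

Expressivity does not explain the factor $\sigma^{-3}$. For tanh and odd $t$, a network of width $m$ can interpolate any labels as soon as $\sigma>0$. One may therefore suspect that ill-conditioning only slows training down. *Does a standard network really need more neurons on ill-conditioned data, and how many?* We show that in the worst case it does, and we find the exponent.

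**Our contributions:**

- For analytic activations satisfying Assumption 1, we replace $\sigma^{-3}$ by $\sigma^{-1}$, up to logarithmic factors and a polynomial in the sample size and the dimensions. The width does not depend on the batch size (Theorem 1).
- For tanh, and for other odd activations with the same cubic Taylor polynomial, we construct data with $\sigma\ge1/d_1$ on which gradient flow and small-step gradient descent (GD) converge to a spurious local minimum (Theorem 2). The hidden features have full rank at initialization, so training itself causes the failure. The construction uses polylogarithmically many outputs and inputs of unequal norms.
- Consequently, among guarantees that cover vector outputs and all small learning rates, the exponent one is optimal for every batch size (Corollary 1).

| Reference | Algorithm | Activation | Width in terms of $\sigma$ |
|---|---|---|---|
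| Oymak & Soltanolkotabi (2020) | GD or SGD on layer 1 | smooth | $\sigma^{-4}$ suffices |
| Nguyen (2021) | GD | ReLU | $\sigma^{-4}$ suffices |
| Song et al. (2021) | GD | smooth | $\sigma^{-3}$ suffices |
| Anonymous | SGD | smooth | $\sigma^{-3}$ suffices |
| Theorem 1 | SGD | analytic | $\sigma^{-1}$ suffices |
| Theorem 2 | small-step GD, vector outputs | tanh | $\sigma^{-1}$ can be necessary |

Table 1: Dependence of the width on the data conditioning, without logarithms or polynomial factors in the sample size and dimensions. Nguyen's bound is $\lambda_*^{-2}$ for a kernel eigenvalue $\lambda_*$, which we convert using $\lambda_*\gtrsim\sigma^2$.

**Related work.** The earlier bounds in Table 1 control the smallest singular value of a feature matrix or Jacobian by Weyl's inequality. For the hidden features, this protects a ball of radius about $\sigma\sqrt{d_1}$, whereas fitting the labels may require a displacement of $1/(\sigma\sqrt{d_1})$. That argument cannot pass $\sigma^{-2}$. We use instead the slow growth of derivatives of polynomials in Gaussian space, due to Kane (2011) and Kelley & Meka (2022).

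Ji & Telgarsky (2020) show that a width polynomial in the inverse margin is needed for the initial tangent features to separate the data. As they note, this does not show that training fails. Spurious minima are known to *exist* at every width (Ding et al., 2022), and Yun et al. (2019) obtain spurious minima at which a network imitates a linear model. Our minimum is of this last kind. What we add is that training reaches it from standard initialization, at widths up to the threshold above which global convergence is guaranteed. For ReLU, convergence to bad stationary points has been proved under small initialization (Boursier & Flammarion, 2025) and for one-dimensional inputs with zero initial biases (Holzmüller & Steinwart, 2022).

**Lazy training.** The trajectory in Theorem 2 is not lazy in the sense of Chizat et al. (2019). Some input weights of every neuron grow as in a linear network (Saxe et al., 2014). This growth drives two other input weights of every neuron to zero.

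**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The symbols $\tilde O$ and $\lesssim$ hide polylogarithmic factors. Positive constants $C$ and $c_0$ depend only on the activation and on $t$, and may change from line to line. We abbreviate $n=d_1$.

## 2 A Sufficient Width for Analytic Activations

**Setup.** Let $X\in\mathbb R^{d_0\times m}$ and $Y\in\mathbb R^{d_2\times m}$ satisfy $\|X_j\|\le1$ and $\|Y\|\le1$. For $\Theta=(W,V)\in\mathbb R^{d_1\times d_0}\times\mathbb R^{d_2\times d_1}$, put

$$h(\Theta)=\frac1m\sum_{j=1}^m h_j(\Theta),\qquad h_j(\Theta)=\|V\phi(WX_j)-Y_j\|^2 .$$

SGD with learning rate $\lambda$ is the recursion $\Theta^{i+1}=\Theta^i-\frac\lambda b\sum_{j\in\mathcal I^i}\nabla h_j(\Theta^i)$, where the $\mathcal I^i$ are independent uniform subsets of $[m]$ of size $b$. The case $b=m$ is GD. Our measure of conditioning is

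$$\sigma=\sigma_{\min}(X^{*t})=\min_{\|r\|=1}\Big\|\sum_j r_jX_j^{\otimes t}\Big\|.$$

**Initialization.** The entries of $W^0$ and $V^0$ are independent, with laws $\mathcal N(0,1/d_0)$ and $\mathcal N(0,1/d_1)$. The model and initialization are those of Anonymous.

**Assumption 1.** *$\phi$ is real-analytic on $\mathbb R$, $\phi(0)=0$, $\phi'$ and $\phi''$ are bounded, and $\phi^{(t)}(0)\ne0$.*

For tanh, this holds for every odd $t$.

**Theorem 1** (Sufficient width). *Let Assumption 1 hold, let $\sigma>0$ and $\zeta>1$, and put $\mathsf L=\log(3md_0/\sigma)$. Suppose that*

$$d_1\ge Cm\mathsf L+C\zeta^{3/2}\Big(1+\sqrt{d_2m/d_0}\Big)\frac{d_0^{(t+1)/2}\,\mathsf L^{3t+3}}{\sigma}.\tag{2}$$

*There is $\lambda_0>0$ such that the following holds for every $b\in[m]$ and $\lambda\le\lambda_0$. On an event $\mathcal A$ of probability at least $1-1/\zeta$, SGD converges to a point with $h=0$. Moreover,*

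$$\mathbb E[h(\Theta^i)1_{\mathcal A}\mid\Theta^0]\le(1-\lambda\alpha/2)^i\,h(\Theta^0),\qquad \alpha=\frac{c_0\,d_1\sigma^2}{m\,d_0^t\,\mathsf L^{6t}} .$$

**Remark 1.** When $m\asymp d_0^t$, the regime studied by Anonymous, a width $\tilde O(m\sqrt{d_2}/\sigma)$ satisfies (2) for fixed $\zeta$. We do not claim that the factors in $m$, $d_0$ and $d_2$ are optimal.

The main step is that the features remain nonsingular on a ball whose radius depends on $\sigma$ only logarithmically.

**Lemma 1** (Stability of the features). *Let Assumption 1 hold and let $\sigma>0$. There is $M=C\mathsf L^3\sqrt{d_0}$ such that, if $n\ge Cm\mathsf L$, then with probability at least $1-e^{-n/16}$,*

$$\sigma_{\min}(\phi(WX))\ge c_0\,\sigma M^{-t}\sqrt n\qquad\text{whenever }\|W-W^0\|\le c_0\sqrt n/M .$$

We sketch the idea here and give both proofs in Appendix A. For a unit vector $r$, the function $w\mapsto\sum_jr_j\phi(w\cdot X_j)$ has a $t$-th derivative of size at least $c_0\sigma$ at a typical point. Up to a negligible error, it is a polynomial of degree $O(\mathsf L)$. At a typical Gaussian point, each derivative of such a polynomial is at most $M$ times the preceding one. Hence the function itself is at least $c_0\sigma M^{-t}$ there, and it varies by at most a constant factor within distance $c_0/M$.

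## 3 A Spurious Minimum Reached from Standard Initialization

**Assumption 2.** *$\phi$ satisfies Assumption 1 with $t=7$, is odd, and has $\phi(x)=x-x^3/3+O(x^5)$ near zero.*

Examples are $\tanh$, $\arctan$ and $\frac{\sqrt\pi}2\operatorname{erf}$.

**Theorem 2** (Failure at width $1/\sigma$). *Let Assumption 2 hold. For every sufficiently large $n$ there is a data set with*

$$m,d_0,d_2\le\log^Cn,\qquad \tfrac14\le\|X_j\|\le1,\qquad\|Y\|=1,\qquad \frac1n\le\sigma_{\min}(X^{*7})\le\frac{\log^Cn}{n},$$

*such that, at width $d_1=n$ and with probability $1-o(1)$ over $\Theta^0$, the following statements hold.*

1. *The matrix $\phi(W^0X)$ has full column rank. In particular, $\min h=0$.*
2. *Gradient flow converges to a local minimum with $h=\frac1{2m}$, which is half the loss of the zero predictor.*
3. *For all sufficiently small $\lambda$, depending on $\Theta^0$, GD also converges to a local minimum with $h=\frac1{2m}$.*
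4. *For every $b\in[m]$ and every $\tau>0$, the probability over the minibatches that $h(\Theta^i)\ge\frac1{4m}$ for all $i\le\tau/\lambda$ tends to one as $\lambda\to0$.*

**The data.** Let $L=\log n$ and $d_2=K=\lceil L^{12}\rceil$. Let $a_0,\dots,a_K\in\mathbb R^K$ be a regular simplex with $\sum_ka_k=0$ and $\sum_ka_ka_k^\top=I$.

Let $\mathcal C\subset\mathbb R^2$ consist of six *centers*. The outer three have radius $1$ and angles $0^\circ,120^\circ,240^\circ$, and carry the sign $\chi_c=1$. The inner three have radius $\frac12$ and angles $90^\circ,210^\circ,330^\circ$, and carry the sign $\chi_c=-1$. Thus

$$\sum_c\chi_c=0,\quad\sum_cc=\sum_c\chi_cc=0,\quad\sum_ccc^\top=\tfrac{15}8I,\quad\sum_c\chi_ccc^\top=\tfrac98I.\tag{3}$$

The $m=6(K+1)$ examples are

$$X_{c,k}=\tfrac12(c,\ \delta a_k,\ 0)\in\mathbb R^{d_0},\qquad Y_{c,k}=\frac{(1+\chi_c)\,a_k}{\sqrt{12K}} .\tag{4}$$

The polylogarithmic dimension $d_0$ and the offset $\delta=n^{-1+o(1)}$ are fixed in Appendix B.

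We now outline the proof. Write the rescaled input weights of neuron $i$ as $z_i\in\mathbb R^2$ and $u_i\in\mathbb R^K$, and its rescaled output weights as $v_i\in\mathbb R^K$. The labels vary by a polylogarithmic amount across clusters of diameter $O(\delta)$. Fitting this variation makes $v_i$ grow parallel to $u_i$. Because $K$ is large, this happens for *every* neuron, at almost the same rate.

Once $v_i\cdot u_i>0$, the last identity in (3) turns the residual into a confining potential for $z_i$. All the $z_i$ collapse to zero. The network then cannot distinguish the centers, and the part of the labels proportional to $\chi_c$ is never fitted.

The difficulty is that the cluster means are fitted on a much faster time scale. They act as constraints that couple all the neurons, and these constraints degenerate as $z_i\to0$. Proposition 2 (Appendix C) shows that their effect on each neuron is small during the collapse. Proposition 3 (Appendix D) shows that the collapse is permanent.

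### 3.1 Optimality of the exponent for every batch size

**Corollary 1.** *Let $\phi=\tanh$, $t=7$ and $\zeta=2$, and fix any rule for choosing $b$. Theorem 1 becomes false if (2) is replaced by $d_1\ge\operatorname{poly}(m,d_0,d_2,\mathsf L)\,\sigma^{-1+\epsilon}$ with a fixed $\epsilon>0$. This remains so if $\alpha$ is replaced by any positive quantity that does not depend on $\lambda$.*

*Proof.* The instances of Theorem 2 satisfy the weaker width condition for large $n$. Take $i=\lfloor\tau/\lambda\rfloor$ and let $\lambda\to0$. By part 4, $\liminf\mathbb E[h(\Theta^i)1_{\mathcal A}]\ge(\frac12-o(1))/(4m)$. The claimed rate bounds the same quantity by $e^{-\alpha\tau/2}\,\mathbb Eh(\Theta^0)$. This is a contradiction for large $\tau$. □

Larger batches improve (1), but no choice of batch size lowers the exponent of $1/\sigma$ below one.

## 4 Conclusions and Future Work

For multi-output tanh networks trained with small learning rates, the worst-case sufficient width is proportional to $1/\sigma$, up to logarithms and polynomial factors in the sample size and dimensions. Below this width, training can end at a spurious local minimum although the initial features interpolate the data.

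Three cases remain open. Our example uses many outputs to ensure that no neuron is left behind, so the optimal exponent for scalar outputs is not determined. The confining potential uses inputs of unequal norms. Finally, we have not shown that minibatch noise at a fixed learning rate can never escape the minimum.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

Anonymous. Linear convergence of SGD on overparametrized shallow neural networks. Manuscript under double-blind review.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.*, 2022.

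D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.

Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

D. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.

Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE JSAIT*, 2020.

A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

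C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, and V. Cevher. Subquadratic overparameterization for shallow neural networks. *NeurIPS*, 2021.

C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

The following estimate is a version of those of Kane (2011) and Kelley & Meka (2022). We include the short proof.

**Lemma 2.** *Let $f$ be a polynomial of degree at most $D\ge1$, and let $w\sim\mathcal N(0,I/d_0)$. With probability at least $0.9$, we have $\|\nabla^{k+1}f(w)\|\le CD^3\sqrt{d_0}\,\|\nabla^kf(w)\|$ for all $k\ge0$.*

*Proof.* Fix $k<D$ and let $P=\nabla^kf$. Let $w'$ be an independent copy of $w$, let $y$ be an independent standard Gaussian tensor, and put $p=\langle y,P\rangle$.

The function $T(s)=p(w\cos s+w'\sin s)$ equals $e^{-\mathrm iDs}Q(e^{\mathrm is})$ for a polynomial $Q$ of degree at most $2D$. If $|T'(s)|>\kappa|T(s)|$ and $\kappa\ge2D$, then $e^{\mathrm is}$ is within $4D/\kappa$ of a root of $Q$. This happens on at most a fraction $8D^2/\kappa$ of the circle. By rotation invariance,

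$$\Pr\{|\nabla p(w)\cdot w'|>\kappa|p(w)|\}\le8D^2/\kappa .$$

Now condition on $w$. The bilinear form $\nabla p(w)\cdot w'$ has variance $\|\nabla P(w)\|^2/d_0$, and its fourth moment is at most nine times its squared variance. By Paley–Zygmund, its modulus is at least $\|\nabla P(w)\|/(2\sqrt{d_0})$ with probability at least $1/16$. Also $|p(w)|\le6\|P(w)\|$ except with probability $1/36$. Since $\frac1{16}-\frac1{36}>\frac1{30}$,

$$\Pr\{\|\nabla P(w)\|>12\kappa\sqrt{d_0}\,\|P(w)\|\}\le240D^2/\kappa .$$

Take $\kappa=2400D^3$ and a union bound over $k<D$. □

By analyticity, the Chebyshev coefficients of $\phi$ on $[-11,11]$ decay geometrically. Hence there is a polynomial $\phi_D$ of degree $D$ within $Ce^{-c_0D}$ of $\phi$ in $C^t[-11,11]$. Take $D=\lceil C\mathsf L\rceil$.

Fix a unit vector $r$, and put $f(w)=\sum_jr_j\phi_D(w\cdot X_j)$. The zeros of $\phi^{(t)}$ are isolated and do not include $0$, and $w\cdot X_j$ has variance at most one. So there is $c_0$ such that $|\phi^{(t)}(w\cdot X_j)|\ge c_0$ with probability at least $0.99$, for each $j$. By Markov's inequality, with probability at least $0.97$ we have $\|w\|\le10$, and the indices satisfying this bound carry at least half of $\sum_jr_j^2$. On this event,

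$$\|\nabla^tf(w)\|=\Big\|\sum_jr_j\phi_D^{(t)}(w\cdot X_j)X_j^{\otimes t}\Big\|\ge c_0\sigma .$$

On the event of Lemma 2 it follows that $|f(w)|\ge c_0\sigma M^{-t}$. Taylor's formula also gives $|f(w+w')|\ge(2-e^{1/3})|f(w)|$ whenever $\|w'\|\le1/(3M)$. The error from replacing $\phi_D$ by $\phi$ is at most $C\sqrt m\,e^{-c_0D}$, which is negligible for our choice of $D$.

Thus, with probability at least $1/2$, the point $w$ is *good for $r$*: it satisfies $\|w\|\le10$ and

$$\Big|\sum_jr_j\phi((w+w')\cdot X_j)\Big|\ge a:=c_0\sigma M^{-t}\qquad\text{for all }\|w'\|\le1/(3M).\tag{A.1}$$

By Hoeffding's inequality, at least $n/4$ rows of $W^0$ are good for $r$, except with probability $e^{-n/8}$. Take a union bound over a net of the unit sphere of radius $c_0a/\sqrt m$, which has at most $e^{Cm\mathsf L}$ points. For every unit $r$, at least $n/4$ rows then satisfy (A.1) with $a/2$ in place of $a$.

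If $\|W-W^0\|\le\sqrt{n/8}/(3M)$, at most $n/8$ rows move by more than $1/(3M)$. Therefore $\|\phi(WX)r\|\ge\frac a2\sqrt{n/8}$. □

### A.2 Confinement of SGD

We use a stopping argument of the kind found in Oymak & Soltanolkotabi (2019) and Anonymous. We bound the drift and the noise separately, which removes the batch size from the estimate.

**Proposition 1.** *Suppose that $\|\nabla h\|^2\ge\alpha h$ on the ball of radius $\varrho$ about $\Theta^0$, and let $I$ be the exit time of SGD from this ball. For sufficiently small $\lambda$ and every $b$,*

$$\Pr\{I<\infty\}\le\frac7\varrho\sqrt{h(\Theta^0)/\alpha},\qquad \mathbb E[h(\Theta^i)1_{I>i}]\le(1-\lambda\alpha/2)^ih(\Theta^0).$$

*On $\{I=\infty\}$, the iterates converge almost surely to a zero of $h$.*

*Proof.* On the doubled ball, $\nabla h$ is $\beta_h$-Lipschitz and $\|\nabla h_j\|^2\le G_hh$, for constants $\beta_h$ and $G_h$. Take $\lambda$ so small that one step from the ball stays in the doubled ball, $\lambda\beta_hG_h\le\alpha$, and $\lambda G_h\le1$. For $i<I$,

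$$\mathbb E[h(\Theta^{i+1})\mid\Theta^i]\le h(\Theta^i)-\tfrac\lambda2\|\nabla h(\Theta^i)\|^2 ,$$

which gives the rate.

By concavity, $\sqrt h$ decreases in conditional expectation by at least $\frac{\lambda\sqrt\alpha}4\|\nabla h(\Theta^i)\|$. The drift therefore has expected length at most $4\sqrt{h(\Theta^0)/\alpha}$. The noise martingale has total variance at most $\lambda^2G_h\sum_i\mathbb E[h(\Theta^i)1_{I>i}]\le2h(\Theta^0)/\alpha$. By Doob's inequality, its expected maximum is at most $3\sqrt{h(\Theta^0)/\alpha}$. Markov's inequality now bounds $\Pr\{I<\infty\}$.

The geometric rate makes the expected length of the stopped path finite, which proves convergence. □

On the ball of Lemma 1, the gradient in $V$ alone gives $\|\nabla h\|^2\ge\frac4m\sigma_{\min}^2(\phi(WX))\,h\ge\alpha h$. Since $\mathbb E[mh(\Theta^0)]\le C(1+d_2m/d_0)$, except with probability $1/(3\zeta)$ we have

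$$mh(\Theta^0)\le C\zeta(1+d_2m/d_0),\qquad\|\Theta^0\|^2\le C\zeta(n+d_2).$$

The second bound makes the threshold on $\lambda$ independent of $\Theta^0$. By Proposition 1, the exit probability is at most $C\sqrt{\zeta(1+d_2m/d_0)}\,M^{t+1}/(\sigma n)$. Under (2), this and $e^{-n/16}$ are each at most $1/(3\zeta)$. This proves Theorem 1. □

## B Setup for Theorem 2

**Parameters.** Put $\varepsilon=K^{-C_0}$, $d_0=\lceil K^{C_1}\rceil$ and $\rho=1/(2\sqrt{d_0})$. We first fix a large constant $C_0$, then a larger constant $C_1$, and finally take $n$ large. The constants $C$, $c_0$ and those in $O(\cdot)$ do not depend on $C_0$ or $C_1$. The factors hidden by $\tilde O$ and $\lesssim$ may depend on them.

We write $\eta$ for a quantity $K^C\rho^2$, where $C$ may increase from line to line. Every negative power of $n$ is eventually smaller than $\eta$.

**Reference dynamics.** For $R\ge1$, let $\theta(0)=\Lambda(0)=0$ and

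$$\dot\theta=r:=1-\frac{sg}{R^2},\quad s=\sinh\theta,\quad g=\cosh\theta,\quad \dot\Lambda=\beta:=\rho^2Ksg\,\frac{5r+3}8,\quad\nu=e^{-\Lambda}.$$

Let $T$ be the time at which $r=\varepsilon$. Changing variables gives

$$\Lambda(T)=\rho^2KR^2\int_\varepsilon^1\frac{5r+3}{8r}\,\frac{R^2(1-r)}{\sqrt{1+4R^4(1-r)^2}}\,dr\asymp\rho^2KR^2\log(1/\varepsilon).$$

By continuity, we may choose $R$ so that $\nu(T)=n^{-0.85}$. Then $\rho^2KR^2\asymp L/\log(1/\varepsilon)$. In particular, $R$ is polylogarithmic, $R\ge1/\varepsilon$, $\beta\le L$ and $g\le2R$.

While $r\ge\frac12$ we have $\Lambda=o(L)$ and $\dot\theta\ge\frac12$. Once $r\le\frac12$ we have $g\ge R/2$ and $\dot r\le-r$. Hence

$$T\le L,\qquad\int_0^T(1/g+g/R)\,d\tau\le C\log(1/\varepsilon).\tag{B.1}$$

Finally, set $B=1/(2\rho^2\sqrt{12K})$ and $\delta=B/(nR^2)$. Then $\delta\lesssim1/n$ and $n\delta\to\infty$.

**Conditioning.** The six centers are pairwise nonparallel. Therefore both families $\{c^{\otimes6}\}$ and $\{c^{\otimes7}\}$ are linearly independent. Two orthogonal blocks of $\sum y_{c,k}X_{c,k}^{\otimes7}$ are

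$$2^{-7}\sum_cc^{\otimes7}\sum_ky_{c,k}\qquad\text{and}\qquad2^{-7}\delta\sum_cc^{\otimes6}\otimes\sum_ky_{c,k}a_k .$$

Since $\|\sum_ky_ka_k\|^2+(\sum_ky_k)^2/(K+1)=\sum_ky_k^2$, we get $\sigma_{\min}(X^{*7})\ge c_0\delta$. Two points of one cluster show that $\sigma_{\min}(X^{*7})\le C\delta$. This proves the stated properties of the data, and part 1 of Theorem 2 follows from Lemma 1.

**The loss.** Write row $i$ of $W$ as $d_0^{-1/2}(z_i,u_i,\ast)$ and column $i$ of $V$ as $d_0^{-1/2}v_i$. The coordinates $\ast$ play no role. Define

$$F(x,u)=\frac1{\rho(K+1)}\sum_k\phi\big(\rho(x+\delta u\cdot a_k)\big),\qquad H(x,u)=\frac1{\rho\delta}\sum_ka_k\,\phi\big(\rho(x+\delta u\cdot a_k)\big),$$

$$N_c=\sum_iv_iF(z_i\cdot c,u_i),\qquad E_c=(1+\chi_c)I-\frac1{nR^2}\sum_iv_iH(z_i\cdot c,u_i)^\top .$$

Split the residuals in each cluster into their mean and their components along the simplex. This shows that $h$ is a constant multiple of $\mathcal L_e+\mathcal L_h$, where

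$$\mathcal L_e=\frac\varpi2\sum_c\|N_c\|^2,\qquad\mathcal L_h=\frac{nR^2}{12}\sum_c\|E_c\|^2,\qquad\varpi=\frac{K+1}{6\delta B}=n^{1+o(1)} .$$

After a linear change of time, gradient flow is $\dot\Theta=\Psi-\Xi$, with $\Psi=-\nabla\mathcal L_h$ and $\Xi=\nabla\mathcal L_e$. Explicitly,

$$\Psi_{v_i}=\tfrac16\sum_cE_cH,\qquad\Psi_{u_i}=\tfrac16\sum_c(\nabla_uH)^\top E_c^\top v_i,\qquad\Psi_{z_i}=\tfrac16\sum_c(v_i^\top E_c\,\partial_xH)\,c,\tag{B.2}$$

where $H$ is evaluated at $(z_i\cdot c,u_i)$.

For $|x|,\|u\|\lesssim1$, Taylor's formula, $\sum_ka_k=0$ and $\phi''(0)=0$ give

$$\begin{aligned}&H=\phi'(\rho x)u+\tilde O(\delta),\qquad F=\phi(\rho x)/\rho+\tilde O(\delta^2(|x|+\delta)),\\&\partial_xF=\phi'(\rho x)+\tilde O(\delta^2),\qquad\nabla_uF=\tilde O(\delta^2(|x|+\delta)).\end{aligned}\tag{B.3}$$

The estimate for $H$ also holds for its derivatives of order at most three.

**Linear and cubic features.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto the linear functions of $c$. Define

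$$G_1(z)=(z\cdot c)_c,\qquad G_3(z)=(I-\Pi)\big((z\cdot c)^3\big)_c,\qquad G=G_1+G_3 .$$

We claim that the six components of $G$ are linearly independent polynomials. It suffices to show that linear and cubic forms together span $\mathbb R^{\mathcal C}$.

In complex notation, a sum of such forms is $\operatorname{Re}(\alpha_1c+\alpha_2c|c|^2+\alpha_3c^3)$. Vanishing on the outer triangle gives $\alpha_1+\alpha_2=0$ and $\operatorname{Re}\alpha_3=0$. Vanishing on the inner triangle gives $\alpha_1+\alpha_2/4=0$ and $\operatorname{Im}\alpha_3=0$. Evaluation on $\mathcal C$ is therefore injective on this six-dimensional space, which proves the claim.

**The initial event.** Let $\xi_i=z_i(0)$ and $p_i=u_i(0)$. These are independent standard Gaussian vectors. Put $\kappa_i=\|p_i\|^2/K$ and $\pi(p)=\sum_k(p\cdot a_k)^3$. With probability $1-o(1)$, the following hold.

- **(I1)** For all $i$: $\|\xi_i\|\le3\sqrt L$, $|\kappa_i-1|\le L^{-5}$, and $\|v_i(0)\|\lesssim n^{-1/2}$. Also $\|N_c(0)\|\lesssim1$.
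- **(I2)** The empirical means of $pp^\top$, $GG^\top(\xi)$, $pp^\top\otimes\nabla G\nabla G^\top(\xi)$, $p\,\pi(p)$ and $\pi(p)^2$ are within $n^{-0.4}$ of their expectations.
- **(I3)** For $l\in\{0,1\}$, $j\in\{1,3\}$ and all $\Lambda\in[0,L]$,
$$\Big\|\sum_i(\kappa_i-1)^le^{-j\Lambda(\kappa_i-1)}p_iG_j(\xi_i)^\top\Big\|\le n^{0.6}.$$

Item (I1) follows from Gaussian and chi-square tail bounds, and (I2) from Chebyshev's inequality. For (I3), condition on the $p_i$ and on the $\xi_i$ up to sign. As $G_j$ is odd, Hoeffding's inequality applies on a grid of values of $\Lambda$ with mesh $1/n$. The sum is $\tilde O(n)$-Lipschitz in $\Lambda$, so the grid suffices.

The analysis of the flow below is deterministic on this event.

## C The Collapse

Define the reference trajectory

$$\bar v_i=sp_i,\qquad\bar u_i=gp_i,\qquad\bar z_i=\nu^{\kappa_i}\xi_i .$$

**Proposition 2.** *For all $\tau\le T$ and all $i$,*

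$$\|v_i-\bar v_i\|+\|u_i-\bar u_i\|\le\varepsilon g,\qquad\|z_i-\bar z_i\|\le\varepsilon\nu.\tag{C.1}$$

*Proof.* We work up to the first time at which (C.1) is tight, and show that it holds there with $\varepsilon/2$. On this interval,

$$\|z_i/\nu-\xi_i\|\le L^{-3},\qquad\delta/\nu\lesssim n^{-0.15},\qquad\|(u_i)_i\|_{\rm op}+\|(v_i)_i\|_{\rm op}\le Cg\sqrt n .$$

Put $\gamma=1/g+g/R+1/L$. Then $1/L\le\gamma\le C$, and $g\gamma\ge1$ is increasing. We measure the deviation from the reference by

$$\Delta_z=\frac{z-\bar z}\nu,\qquad\Delta_+=\frac{(u+v)-(\bar u+\bar v)}{e^{\theta}},\qquad\Delta_-=\frac{(u-v)-(\bar u-\bar v)}{g\gamma},$$

where each vector collects all the neurons. Let $\Delta$ be the norm of $(\Delta_z,\Delta_+,\Delta_-)$. Then $\|v-\bar v\|+\|u-\bar u\|\le Cg\Delta$.

**Step 1: the force $\Psi$.** Let $E=I-\sum_iv_iu_i^\top/(nR^2)$. By (I2),

$$\|E-rI\|\le C\gamma^2\Delta/\sqrt n+n^{-0.3},\tag{C.2}$$

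and (C.1) gives $\|E\|_{\rm op}\le2$. By (B.3), $E_c=E+\chi_cI+O(\eta)$. Substitute this into (B.2), and use (3) and $\phi''(x)=-2x+O(x^3)$. We obtain

$$\Psi_{v_i}=Eu_i+O(\eta g),\qquad\Psi_{u_i}=E^\top v_i+O(\eta g),\qquad\Psi_{z_i}=-\frac{\rho^2}8\,v_i^\top(5E+3I)u_i\;z_i+O(\eta\nu).\tag{C.3}$$

Write $\Psi=\Psi^\circ+\psi$, where $\Psi^\circ_{v_i}=ru_i$, $\Psi^\circ_{u_i}=rv_i$ and $\Psi^\circ_{z_i}=-\beta\kappa_iz_i$. The reference trajectory solves $\dot\Theta=\Psi^\circ$.

The scalar $v_i^\top(5E+3I)u_i$ differs from $sg(5r+3)\|p_i\|^2$ by at most

$$Cg\sqrt K\big(\|v_i-\bar v_i\|+\|u_i-\bar u_i\|+g\|(E-rI)p_i\|\big).$$

Since $\rho^2g^2\le CL/K$ and $\|z_i\|\le4\sqrt L\,\nu$, summing squares over $i$ gives

$$\|\psi_v\|+\|\psi_u\|\le g\,(C\gamma^2\Delta+\eta\sqrt n),\qquad\|\psi_z\|\le\nu\,(\gamma\Delta+\eta\sqrt n).\tag{C.4}$$

Now subtract the reference equations. The field $\Psi^\circ$ leaves $\Delta_+$ unchanged and does not increase $\|\Delta_-\|$. It changes $\Delta_z$ at rate at most $\beta\max_i|\kappa_i-1|\le\gamma$. Therefore

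$$\dot\Delta\le C\gamma\Delta+C\|\Xi\|/\nu+\eta\sqrt n.\tag{C.5}$$

**Step 2: the force $\Xi$.** Define

$$F_1=\Pi\big(F(z\cdot c,u)\big)_c,\qquad F_3=-\frac3{\rho^2}(I-\Pi)\big(F(z\cdot c,u)\big)_c,\qquad S_j=\sum_iv_iF_j(z_i,u_i)^\top .$$

Then $\mathcal L_e=\frac12\sum_{j\in\{1,3\}}\varpi_j\|S_j\|^2$, with $\varpi_1=\varpi$ and $\varpi_3=\varpi\rho^4/9$. By (B.3) and $\delta/\nu\lesssim n^{-0.15}$,

$$F_j=G_j(z)+O(\eta\nu^j),\qquad\nabla_zF_j=\nabla G_j(z)+O(\eta\nu^{j-1}),\qquad\nabla_uF_j=\tilde O(n^{-0.3}\nu^j).\tag{C.6}$$

Let $q_j=\varpi_j\sqrt n\,g\,\nu^{j-1}S_j$ and $q=q_1+q_3\in\mathbb R^{K\times6}$. The rows of $q_1$ and $q_3$ lie in orthogonal subspaces. Up to errors $O(\eta\|q\|/\sqrt n)$,

$$\Xi_{v_i}=\frac\nu{g\sqrt n}\,q\,G(z_i/\nu),\qquad\Xi_{z_i}=\frac1{\sqrt n}\,(v_i/g)^\top q\,\nabla G(z_i/\nu),\qquad\Xi_{u_i}=0 .$$

The components of $G$ are linearly independent and have no constant term. So $\mathbb E\,GG^\top$ and $\mathbb E\,\nabla G\nabla G^\top$ are fixed positive definite matrices. By (I2), for any points $\tilde z_i$ within $L^{-3}$ of $\xi_i$,

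$$\frac1n\sum_i\|qG(\tilde z_i)\|^2\asymp\|q\|^2,\qquad\frac1n\sum_i\|p_i^\top q\nabla G(\tilde z_i)\|^2\asymp\|q\|^2.\tag{C.7}$$

The constants here are absolute. Indeed, replacing $\xi_i$ by $\tilde z_i$ changes $G$ and $\nabla G$ by $o(1)$ uniformly, and $\sum_ip_ip_i^\top\preceq2nI$.

If $s/g\ge\frac12$, apply the second estimate in (C.7) to $\Xi_z$. Otherwise $g\le2$ and $\nu\ge\frac12$, and we apply the first estimate to $\Xi_v$. In both cases $\|q\|\le C\|\Xi\|$. Writing $\Xi_i$ for the block of neuron $i$, we conclude that

$$\|\Xi_i\|\le K^C\|\Xi\|/\sqrt n,\qquad\|\Xi\|^2\ge c_0\,n\nu^4\varpi_3\,\mathcal L_e.\tag{C.8}$$

**Step 3: $\Psi$ nearly rescales the constraints.** Let $J_j$ be the derivative of $S_j$. By (C.6) and Euler's identity $z\cdot\nabla G_j=jG_j$,

$$J_j\Psi^\circ=(r-j\beta)S_j+r\sum_i(u_i-v_i)G_j(z_i)^\top-j\beta\sum_i(\kappa_i-1)v_iG_j(z_i)^\top+O(\eta\,ng\nu^j).$$

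We compare both sums with their values on the reference trajectory. By (I3), those values are $O(n^{0.6}g\nu^j)$.

In the first sum, replacing $u-v$ by $\bar u-\bar v=e^{-\theta}p$ costs at most $C\sqrt n\,\nu^jg\gamma\Delta$. Replacing $z$ by $\bar z$ then costs at most $C\sqrt n\,\nu^je^{-\theta}\Delta$. Both bounds follow from the upper estimates in (C.7) by duality, and $e^{-\theta}\le g\gamma$.

In the second sum, the same replacements cost at most $C\sqrt n\,\nu^jg\Delta\max_i|\kappa_i-1|$. This is multiplied by $j\beta$, and $\beta\max_i|\kappa_i-1|\le\gamma$.

Finally, (C.4), (C.6) and (C.7) bound $J_j\psi$ in the same way. Altogether,

$$\|J_j\Psi-(r-j\beta)S_j\|\le\sqrt n\,g\,\nu^j\,(C\gamma\Delta+\eta\sqrt n).$$

We have $\dot{\mathcal L}_e=-\|\Xi\|^2+\sum_j\varpi_j\langle S_j,J_j\Psi\rangle$ and $r-j\beta\le1-\beta$. Using $\|q\|\le C\|\Xi\|$ and Young's inequality, we find

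$$\frac d{d\tau}\frac{\mathcal L_e}{\nu^2}\le\frac{2\mathcal L_e}{\nu^2}-\frac{\|\Xi\|^2}{2\nu^2}+C\gamma^2\Delta^2+\eta^2n.\tag{C.9}$$

**Step 4: a Lyapunov function.** Let

$$\tilde\gamma=\gamma+e^{-\tau}(\tau+1/n)^{-1/2},\qquad\mathcal V=\Delta^2+\frac{C'\mathcal L_e}{\tilde\gamma\nu^2},$$

where $C'$ is a large constant. By (B.1), $\int_0^T\tilde\gamma\le C\log(1/\varepsilon)$. Also $|\dot{\tilde\gamma}|/\tilde\gamma$ is at most $n$ for all $\tau$, and at most $2$ for $\tau\ge1$.

On differentiating $\mathcal V$, we must absorb the term $(2+|\dot{\tilde\gamma}|/\tilde\gamma)\,\mathcal L_e/(\tilde\gamma\nu^2)$. There are two cases.

- While $r\ge\frac12$, we have $\nu=n^{-o(1)}$. By (C.8), $\|\Xi\|^2\ge n^{2-o(1)}\mathcal L_e$, so the dissipation in (C.9) absorbs the term.
- When $r\le\frac12$, we have $\tau\ge1$ and $\gamma\ge\frac12$, so the term is at most $C\tilde\gamma\mathcal V$.

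From (C.5), $\frac d{d\tau}\Delta^2\le C\tilde\gamma\Delta^2+C\|\Xi\|^2/(\tilde\gamma\nu^2)+\eta^2n$. For large $C'$ we therefore get

$$\dot{\mathcal V}+\frac{\|\Xi\|^2}{\tilde\gamma\nu^2}\le C\tilde\gamma\mathcal V+\eta^2n .$$

By (I1), $\Delta(0)\lesssim1$ and $\mathcal L_e(0)\lesssim n$. Since $\tilde\gamma(0)\ge\sqrt n$, it follows that $\mathcal V(0)\lesssim\sqrt n$. Grönwall's inequality and Cauchy–Schwarz now give

$$\Delta+\int\frac{\|\Xi\|}\nu\,d\tau\le\varepsilon^{-C}\eta\sqrt n.\tag{C.10}$$

**Step 5: individual neurons.** By (C.2), (C.8) and (C.10), both $\|E-rI\|$ and $\int\|\Xi_i\|/\nu\,d\tau$ are at most $\varepsilon^{-C}\eta$.

Let $\omega_i=\|(v_i-\bar v_i,\ u_i-\bar u_i)\|$. By (C.3), $\dot\omega_i\le r\omega_i+g\varepsilon^{-C}\eta+\|\Xi_i\|$. Since $T\le L$, this gives $\omega_i\le g\varepsilon^{-C}\eta$.

The bound on $v_i^\top(5E+3I)u_i$ in Step 1 then gives $\|\psi_{z_i}\|\le\nu\varepsilon^{-C}\eta$. Integrating the equation for $(z_i-\bar z_i)/\nu$ yields $\|z_i-\bar z_i\|\le\nu\varepsilon^{-C}\eta$.

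For $C_1$ large in terms of $C_0$, we have $\varepsilon^{-C}\eta\le\varepsilon/4$. This closes the argument. □

## D The Collapse Is Permanent

Proposition 2 gives

$$\|z(T)\|\lesssim n^{-0.35},\qquad\|v_i(T)-Rp_i\|+\|u_i(T)-Rp_i\|\le K^C\varepsilon R .$$

**Proposition 3.** *For all $\tau\ge T$ and all $i$,*

$$\|z\|\le n^{-0.35}L^{C_2},\qquad\|v_i-Rp_i\|+\|u_i-Rp_i\|\le\sqrt\varepsilon\,R,\tag{D.1}$$

*where $C_2$ is any constant for which the first bound is strict at time $T$. The flow converges to a point at which $z=0$, $N_c=0$ and $E_c=\chi_cI$ for every $c$.*

*Proof.* Again we work up to the first time at which (D.1) is tight. Expand in $z$:

$$N_c=N^0+N^1c+N^2_c,\qquad E_c=E^0+\chi_cI+E^1_c+E^2_c .$$

The superscripts $0$, $1$ and $2$ denote the value at $z=0$, the term linear in $z$, and the remainder. The linear terms are also linear in $c$. Taylor's formula and (B.3) give

$$\|N^0\|\lesssim n^{-2},\quad\|E^0\|\le K^C\sqrt\varepsilon,\quad\|E_c^1\|\lesssim n^{-3/2}\|z\|,\quad\|E_c^2\|\lesssim\|z\|^2/n,$$

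$$\|N_c^2\|+\|z\cdot\nabla_zN_c^2\|+\|\nabla_{v,u}N_c^2\|\lesssim n^{-0.35}\|z\|^2,\qquad\|\nabla_{v,u}N^1\|\lesssim\|z\|,\qquad\|\nabla_{v,u}N^0\|\lesssim n^{-5/2}.$$

**Step 1: $z$ decays.** In (B.2), write

$$\partial_xH(x,u)=\partial_xH(0,u)+x\big(-2\rho^2u+\tilde O(\delta+|x|)\big).$$

The first term is $\tilde O(\delta)$, and its product with $E^0+\chi_cI$ cancels in the sum over $c$ by (3). Hence

$$\langle z,\Psi_z\rangle=-\frac{\rho^2}8\sum_iv_i^\top(5E^0+3I)u_i\,\|z_i\|^2+\tilde O(n^{-0.3})\|z\|^2\le-\|z\|^2 .$$

The last inequality holds because $v_i^\top(5E^0+3I)u_i\ge2KR^2$ and $\rho^2KR^2\to\infty$.

Since $\sum_cc=0$, the cross term between $N^0$ and $N^1c$ vanishes. Therefore

$$\langle z,\Xi_z\rangle=\varpi\sum_c\langle N_c,\ N^1c+z\cdot\nabla_zN_c^2\rangle\ge\frac\varpi2\sum_c\|N^1c\|^2-\tilde O(n^{-0.4})\|z\|^2 .$$

Combining the two estimates gives

$$\frac d{d\tau}\|z\|^2\le-\|z\|^2-\varpi\sum_c\|N^1c\|^2.\tag{D.2}$$

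In particular, the first bound in (D.1) never becomes tight.

**Step 2: reduction to $z=0$.** Let $\mathcal L_0=\frac{nR^2}2\|E^0\|^2+3\varpi\|N^0\|^2$. Up to an additive constant, this is the loss at $z=0$. By (3), the terms of first order in $z$ cancel in the equations for $(v,u)$. The bounds above give

$$(\dot v,\dot u)=-\nabla\mathcal L_0+\psi',\qquad\|\psi'\|\lesssim n\|z\|\,\|N^1\|+n^{0.3}\|z\|^2 .$$

By (D.2) and Cauchy–Schwarz, the integral of $\|\psi'\|$ from any time $\tau\ge T$ onward is at most

$$\tilde O(\sqrt n)\,\|z(\tau)\|^2\lesssim n^{-0.2}e^{-(\tau-T)}.\tag{D.3}$$

**Step 3: $(v,u)$ hardly moves.** Use the variable $\mathbf x=(v,u)/(R\sqrt n)$. Put $Z_1=E^0$ and

$$Z_2=-\frac{3(K+1)}{nR^4\rho^2\delta^3}\,N^0=\frac1n\sum_i\frac{v_i}R\Big(\pi(u_i/R)+\tilde O(\delta^2)\Big).$$

Then

$$\dot{\mathbf x}=-\nabla\ell+\frac{\psi'}{R\sqrt n},\qquad\ell=\tfrac12\|Z_1\|^2+\tfrac\iota2\|Z_2\|^2,\qquad\iota=n^{-4+o(1)} .$$

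The simplex satisfies $a_k\cdot a_l=1_{k=l}-\frac1{K+1}$. Hence $\mathbb E[p\,\pi(p)]=0$ and $\mathbb E\,\pi(p)^2=6\sum_{k,l}(a_k\cdot a_l)^3\ge1$. By (I2), $\|Z_1(T)\|+\|Z_2(T)\|\le K^C\varepsilon$.

Let $\mathcal J$ be the Jacobian of $(Z_1,Z_2)$ with respect to $\mathbf x$. On the region (D.1), its singular values lie in $[c_0,K^C]$. The lower bound comes from the derivatives in $v$ alone, since the features $(u_i/R,\pi(u_i/R))$ have empirical second moment at least $\frac12I$. The block of $\mathcal J$ belonging to one neuron has norm at most $K^C/\sqrt n$. With $q'=(Z_1,\iota Z_2)$, we therefore have $\nabla\ell=\mathcal J^\top q'$ and

$$\|(\dot v_i,\dot u_i)\|\le K^CR\,\|q'\|+\|\psi'\|.\tag{D.4}$$

It remains to bound $\int\|q'\|$. Let $T'=T+L^2$. On $[T,T']$,

$$\frac d{d\tau}\|Z_1\|\le-c_0\|Z_1\|+\tilde O(\iota+\|\psi'\|).$$

With (D.3), this gives $\int_T^{T'}\|q'\|\le K^C\varepsilon$ and $\|Z_1(T')\|\lesssim\iota$. The first of these bounds implies $\|Z_2(T')\|\le K^C\varepsilon$. Thus $\ell(T')\le\iota K^C\varepsilon^2$.

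After $T'$, we use $c_0\iota\ell\le\|\nabla\ell\|^2\le K^C\ell$ to get

$$\frac d{d\tau}\sqrt\ell\le-c_0\sqrt\iota\,\|\nabla\ell\|+K^C\|\psi'\| .$$

By (D.3), the integral of the last term after $T'$ is smaller than every negative power of $n$. So $\int_{T'}\|q'\|\le K^C\varepsilon$ as well.

By (D.4), each $(v_i,u_i)$ travels at most $K^C\varepsilon R+n^{-0.1}$ after time $T$. For large $C_0$, the second bound in (D.1) never becomes tight. The same estimates show that $(v,u)$ converges and that $q'$ vanishes at the limit, while (D.2) gives $z\to0$. □

## E Proof of Theorem 2

Part 1 was proved in Appendix B.

**Part 2.** At the limit $\Theta^*$ of Proposition 3, the residual is exactly the part $\chi_ca_k/\sqrt{12K}$ of the labels. Its squared norm is $\frac12$, so $h(\Theta^*)=\frac1{2m}$.

To see that $\Theta^*$ is a local minimum, expand the square:

$$\mathcal L_h=\frac{nR^2K}2+\frac{nR^2}{12}\sum_c\|E_c-\chi_cI\|^2-\frac16\sum_i\sum_c\chi_c\,v_i\cdot H(z_i\cdot c,u_i).$$

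By (3) and (B.3), the last term, including its sign, equals

$$\sum_i\|z_i\|^2\Big(\tfrac3{16}\rho^2\,v_i\cdot u_i+\tilde O(\delta+\|z_i\|)\Big).$$

This is nonnegative near $\Theta^*$, because $v_i\cdot u_i\ge KR^2/2$ there. Since also $\mathcal L_e\ge0$, the loss near $\Theta^*$ is at least its value at $\Theta^*$.

**Part 3.** We use the capture argument of Absil et al. (2005). As $h$ is analytic, Łojasiewicz's inequality gives a ball about $\Theta^*$, an exponent $\vartheta<1$ and a constant $c_*>0$ such that

$$h\ge h(\Theta^*),\qquad\|\nabla h\|\ge c_*(h-h(\Theta^*))^\vartheta$$

on that ball. For small $\lambda$, a GD step from the concentric ball of half the radius stays in the larger ball and decreases $h$ by at least $\frac\lambda2\|\nabla h\|^2$. By concavity, its length is at most a constant times the decrease of $(h-h(\Theta^*))^{1-\vartheta}$.

So GD started close enough to $\Theta^*$ stays in the smaller ball and converges to a critical point. This point has loss $h(\Theta^*)$ and is therefore a local minimum. The flow enters the required neighborhood in finite time, and GD converges to the flow uniformly on bounded time intervals as $\lambda\to0$. Part 3 follows.

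**Part 4.** On a compact neighborhood of the flow, the minibatch noise accumulated over $\tau/\lambda$ steps is a martingale with variance $O(\lambda\tau)$. The implied constant may depend on the instance and on $\Theta^0$. By the inequalities of Doob and Grönwall, SGD converges in probability to the flow, uniformly on $[0,\tau]$. Along the flow, $h$ decreases to $\frac1{2m}$. This proves part 4. □
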